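# Exact Conditions for Nearest Neighbor Consistency on Functional Data with Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor rule is consistent for every distribution on $\mathbb R^d$, but it can fail on infinite-dimensional data. Existing results on when this happens in Hilbert space concentrate on Gaussian inputs. This work gives necessary and sufficient conditions for inputs $\sum_j\sigma_j\xi_je_j$ with independent non-Gaussian scores $\xi_j$, in every $\ell^q$ norm with $1\le q<\infty$. For diffuse scores, the rule is consistent for all label distributions exactly when an explicit series of one-dimensional $\chi^2$-divergences is bounded. Otherwise, there is a noiseless problem on which its error tends to one along a subsequence. For identically distributed scores with a density, under mild integrability and no smoothness, the condition says that the number of scales $\sigma_j$ in a dyadic interval is bounded. For Cantor-distributed scores, no decay of the scales suffices. We also settle all finitely supported score laws. For biased binary features, the answer depends on the frequency of crowded scales in index windows $[N,N+\sqrt N]$.

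**Keywords:** Nearest Neighbor Classification, Functional Data Analysis, Independent Components, Product Measures, Consistency.

## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule needs only a distance, which makes it a standard classifier for curves, images and other functional data. Stone (1977) proved that in $\mathbb R^d$ its risk converges to the Bayes risk for every distribution. This guarantee does not extend to infinite dimensions: Cérou and Guyader (2006) used an example of Preiss to obtain an inconsistent problem in Hilbert space. The question is therefore which input distributions make $k$-NN consistent, whatever the labels are.

The available answers have two limitations. First, the general theorems either impose a dimension condition that Hilbert space violates, or assume that the input law satisfies a differentiation theorem, which is the difficult property to verify. Second, the results that decide this property for random series concern Gaussian measures and are stated in terms of covariance eigenvalues. Many models of functional data have independent but non-Gaussian components. Examples are the score models of Delaigle and Hall (2010), Laplace-type Besov series (Lassas et al., 2009), and weighted sequences of discrete features. To our knowledge, no necessary and sufficient condition has been given for these models, and it has not been determined whether the covariance decides the answer.

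### 1.1 Our Contributions

We characterize consistency for independent components in both the diffuse and the finite-valued case.

1. For diffuse scores, not necessarily identically distributed, we give an exact criterion built from one-dimensional integrals (Theorem 5). When it fails, a single noiseless labeling has $\limsup$ error one for every nondecreasing $k_n=o(n)$.

2. We evaluate the criterion. For a broad class of densities, including Laplace, uniform and arbitrarily rough bounded ones, it reduces to counting scales (Theorem 6). For Cantor-distributed scores it always fails (Theorem 7).

3. We give the exact condition for every finitely supported score law (Theorem 8). Three different answers occur.

In particular, processes with the same covariance operator can fall on opposite sides of the consistency threshold.

### 1.2 Related Works

Cérou and Guyader (2006) and Chaudhuri and Dasgupta (2014) connected $k$-NN with differentiation of measures. Collins et al. (2020), Kumari and Pestov (2024) and Pestov (2025) studied the spaces on which every distribution is consistent, and Györfi et al. (2026) treated regression. Pestov (2025) also showed that differentiation in measure along balls of a common radius does not imply consistency. Like Chaudhuri and Dasgupta, we use balls of a common mass.

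The closest results concern Gaussian measures on Hilbert space. Preiss (1981) showed that the density theorem can fail, and Preiss et al. (2021) proved a uniform failure that covers power-law eigenvalues. Differentiation holds in measure under geometric decay (Preiss and Tišer, 1982), and almost everywhere under faster decay (Tišer, 1988). See arXiv:2612.15441 and arXiv:2612.20851 for recent work in this direction.

Several ideas in our proofs have earlier sources. Controlling the law of a neighbor is Stone's method, and the use of many coordinates of comparable size to break differentiation goes back to Preiss. We compare product measures as in Kakutani (1948). Estimating randomly centered balls by exponential tilting is standard in lossy source coding (Dembo and Kontoyiannis, 2002), where the best codeword is known to have an atypical empirical law (Zamir and Rose, 2001). Recovering a square-root factor after tilting also appears in Polyanskiy et al. (2010). The related phenomenon of hubs was studied by Radovanović et al. (2010) and, for functional data, by Hörmann and Strenger (2024).

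### 1.3 Notations and Organization

The positive constants $c,C$ may change between lines. They may depend on $q$, on the score laws, and on parameters declared fixed, but never on a coordinate, block, bandwidth or sample size. We write $u\asymp v$ when $cv\le u\le Cv$.

Section 2 defines the model. Section 3 presents the general criterion, and Section 4 treats specific score laws. Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Processes with Independent Components

Fix $q\in[1,\infty)$ and scales $\sigma_1\ge\sigma_2\ge\dots>0$ with $\sum_j\sigma_j^q<\infty$. The input is $\sum_j\sigma_j\xi_je_j\in\ell^q$, where the real scores $\xi_j\sim\rho_j$ are independent. For $q=2$ and standardized scores, this is a Karhunen–Loève expansion with eigenvalues $\sigma_j^2$. We identify the input with its score sequence $X=(\xi_j)$, whose law is $\mu=\bigotimes_j\rho_j$, and use the distance
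$$\|x-y\|=\Big(\sum_j\sigma_j^q|x_j-y_j|^q\Big)^{1/q}.$$
The coordinates fall into blocks
$$J_s=\{j:2^{-s-1}<\sigma_j\le2^{-s}\},\qquad d_s=|J_s|,\qquad D=\sup_{s\in\mathbb Z}d_s .$$
Write $V_j(a,r)=\rho_j([a-r,a+r])$.

**Assumption 1 (Moments).** There is $q'>q$ with $\sup_j\mathrm E|\xi_j|^{q'}<\infty$.

**Assumption 2 (Diffuse Scores).** There is $\alpha>0$ with
$$\sup_j\sup_{0<r\le1}\mathrm E\log^2\big(V_j(\xi_j,r)/r^\alpha\big)<\infty .$$

Assumption 2 says that the scores have dimension $\alpha$ on average. Given Assumption 1, it holds for uniformly bounded densities, and it also admits singular laws.

Throughout, either both assumptions hold, or the scores share a finitely supported law with at least two atoms. In both settings $\|x-X\|$ has no atoms for $\mu$-almost every $x$, so distance ties can be ignored. In the first setting this is because $\rho_1$ has no atoms. In the second it follows from the theorem of Lévy (1931): a convergent series of independent discrete variables has no atoms if the product of their largest point masses is zero.

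### 2.2 Nearest Neighbor Classification

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with $Y\in\{0,1\}$. The $k_n$-NN rule predicts the majority label among the $k_n$ sample points nearest to $X$. Let $R_n$ be its probability of error and $R^*$ the Bayes risk.

**Definition 1.** The law $\mu$ is *consistent* if $R_n\to R^*$ for every conditional law of $Y$ and every sequence with $k_n\to\infty$ and $k_n/n\to0$. It *fails at level* $\theta\in(0,1]$ if there is a Borel function $\psi$ such that, for $Y=\psi(X)$, we have $\limsup_nR_n\ge\theta$ for every nondecreasing sequence with $k_n/n\to0$.

In the second case $R^*=0$, so failure at any level excludes consistency.

## 3 The Consistency Criterion

This section reduces consistency to a property of the law of a neighbor, and then compares that law with a product measure. The proofs are in Appendix A.

### 3.1 The Law of a Neighbor

For $p\in(0,1)$, let $B_p(x)$ be the smallest closed ball about $x$ of mass $p$. Let $P_p$ be the law of $(X,X')$, where $X\sim\mu$ and $X'\sim\mu(\cdot\mid B_p(X))$. Denote the law of $X'$ by $\nu_p$.

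**Proposition 2 (Reduction).**

1. If $\lim_{\varepsilon\to0}\limsup_{p\to0}\sup_{\mu(E)\le\varepsilon}\nu_p(E)=0$, then $\mu$ is consistent.
2. Let $\theta\in(0,1]$. Suppose that for every $\varepsilon>0$ there are $p$ and $E$ with
$$\mu(E)\le\varepsilon,\qquad \mu\{x:\mu(E\mid B_p(x))\ge1-\varepsilon\}\ge\theta-\varepsilon .$$
Then $\mu$ fails at level $\theta$.

### 3.2 Soft Neighbors

Conditioning on a ball couples all the coordinates. Replacing the ball by an exponential weight restores independence.

**Definition 3.** Let $K(u)=e^{-|u|^q}$. For a law $\rho$ on $\mathbb R$ and $\delta>0$, set
$$z_\delta(a)=\int K\Big(\frac{a-a'}\delta\Big)\rho(da'),\qquad \pi_\delta(da,da')=\frac{K((a-a')/\delta)}{z_\delta(a)}\,\rho(da)\rho(da').$$
The first marginal of $\pi_\delta$ is $\rho$. The density of the second marginal with respect to $\rho$, and its $\chi^2$-divergence from $\rho$, are
$$g_\delta(a')=\int\frac{K((a-a')/\delta)}{z_\delta(a)}\,\rho(da),\qquad h(\delta)=\int(g_\delta-1)^2\,d\rho .$$
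We add the subscript $j$ when $\rho=\rho_j$. For a bandwidth $b>0$, put
$$H(b)=\sum_jh_j(b/\sigma_j).$$

The measure $\Pi_b=\bigotimes_j\pi_{j,b/\sigma_j}$ draws $X\sim\mu$ and then draws $X'$ with $\mu$-density proportional to $\exp(-\|X-\cdot\|^q/b^q)$. We call this $X'$ a soft neighbor. Its law $\tilde\nu_b$ is a product measure. Let $m(b)=\mathrm{KL}(\Pi_b\,\|\,\mu\otimes\mu)$.

**Theorem 4 (Comparison with Soft Neighbors).** Under Assumptions 1 and 2, there is $\beta>1$ with the following property. Fix $\Delta,T\ge1$ and $\varepsilon>0$, and let $N(b)=\#\{j:b/\sigma_j\le\Delta\}$. There are $C,b_0>0$ such that, whenever $b<b_0$ and
$$\sum_j\min\{1,(\sigma_j/b)^{q\beta}\}\le T\,N(b),\tag{1}$$
the mass $p=e^{-m(b)}$ satisfies $\nu_p(E)\le\varepsilon+C\,\tilde\nu_b(E)$ for every Borel set $E$.

The constant $C$ does not grow with $N(b)$. Comparing the two laws of the pair $(X,X')$ costs a factor $\sqrt{N(b)}$, but this factor is recovered when $X$ is integrated out.

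### 3.3 The Dichotomy

The one-sided bound in Theorem 4 gives both directions of the criterion. If soft neighbors avoid all small sets, so do true neighbors. If soft neighbors concentrate on a small set, we apply the bound to its complement.

**Theorem 5 (Consistency Criterion).** Suppose Assumptions 1 and 2 hold.

1. If $\sup_{b>0}H(b)<\infty$, then $\mu$ is consistent.
2. If $\sup_{b>0}H(b)=\infty$, then $\mu$ fails at level $1$.

Moreover, $\sup_bH(b)\ge cD$, so consistency requires $D<\infty$.

## 4 Explicit Conditions for Specific Score Laws

We now express the answer in terms of the scales. The proofs are in Appendix B.

### 4.1 Scores with a Density

**Theorem 6 (Densities).** Suppose Assumption 1 holds, together with one of the following:

1. the scores have a common density $f$ with $\int f\,(\log_+f)^2<\infty$;
2. the scores have densities of uniformly bounded total variation.

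Then $\mu$ is consistent if $D<\infty$, and fails at level $1$ if $D=\infty$.

The first case needs no smoothness or positivity of $f$. The oscillations of $f$ at different scales are controlled jointly by its entropy.

### 4.2 Singular Scores

Without a density, $D<\infty$ is no longer sufficient.

**Theorem 7 (Cantor Scores).** If the scores follow the standard middle-thirds Cantor distribution, then $\mu$ fails at level $1$ for every sequence of scales.

### 4.3 Scores with Finitely Many Values

For discrete scores, $D<\infty$ is no longer necessary. Let $\mathcal C_L=\bigcup_{s:\,d_s>L}J_s$ be the set of coordinates in blocks larger than $L$, and define
$$\kappa=\lim_{L\to\infty}\limsup_{N\to\infty}\frac{|\mathcal C_L\cap[N,N+\sqrt N]|}{\sqrt N}.$$

**Theorem 8 (Finite Alphabets).** Let the scores have a common finitely supported law $\rho$ with at least two atoms.

1. If $\rho$ is uniform on two points, then $\mu$ is consistent.
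2. If $\rho$ is uniform on three or more points, then $\mu$ is consistent if and only if $D<\infty$.
3. If the masses of $\rho$ are not all equal, then $\mu$ is consistent if and only if $\kappa=0$.

In every inconsistent case, $\mu$ fails at some positive level.

The window length comes from the central limit theorem. A sample of size $n$ resolves about $N\asymp\log n$ coordinates of the query. With unequal masses this number fluctuates by about $\sqrt N$, so much shorter blocks affect few queries.

### 4.4 Examples

For identically distributed scores, the results are as follows.

| Score law | Consistent exactly when |
|---|---|
| Uniform on two points | always |
| Finite support, unequal masses | $\kappa=0$ |
| Uniform on a finite set of at least three points | $D<\infty$ |
| Density as in Theorem 6 | $D<\infty$ |
| Cantor | never |

Polynomial scales have $d_s\to\infty$, so they fail in every row except the first. Geometric scales are consistent in every row except the last. Finally, take $d_s=1$ for $s\ge0$, except that $d_{4^i}=i$ for $i\ge1$. Then $D=\infty$ and $\kappa=0$. Standardized biased coins are consistent for these scales, while Laplace scores with the same covariance fail at level $1$.

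## 5 Conclusion

We have determined when $k$-NN is consistent on processes with diffuse independent components, and on processes with i.i.d. finite-valued scores. The answer depends on the score law as well as on the scales.

Some cases remain open. Our theorems do not cover laws that mix atoms with a continuous part, or multifractal laws that violate Assumption 2. For these, the bandwidth matching a given sample size can vary widely with the query. We have also considered only the expected risk, and not almost sure convergence of the conditional risk.

## Appendix A. Proofs for Section 3

We use two classical inequalities for a convergent sum of independent variables $\zeta_j$; see Petrov (1995).

- **Berry–Esseen.** If $v=\sum_j\operatorname{Var}\zeta_j\in(0,\infty)$, the distribution function of $\sum_j(\zeta_j-\mathrm E\zeta_j)$ is within $Cv^{-3/2}\sum_j\mathrm E|\zeta_j-\mathrm E\zeta_j|^3$ of that of $\mathcal N(0,v)$.
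- **Kolmogorov–Rogozin.** Let $\zeta_j'$ be an independent copy of $\zeta_j$. The sum falls in a given interval of length $\gamma/2$ with probability at most $C\big(\sum_j\mathrm P(|\zeta_j-\zeta_j'|\ge\gamma)\big)^{-1/2}$.

### A.1 Proof of Proposition 2

By separability, the radius of $B_p(x)$ tends to zero as $p\to0$ for almost every $x$.

**Part 1.** Let $\eta(x)=\mathrm P(Y=1\mid X=x)$ and $e(p)=\int|\eta(x)-\eta(y)|\,dP_p$. Choose a continuous $[0,1]$-valued $\eta'$ such that $E=\{|\eta-\eta'|>\varepsilon\}$ has mass at most $\varepsilon$. Then
$$e(p)\le\int|\eta'(x)-\eta'(y)|\,dP_p+3\varepsilon+\nu_p(E).$$
The integral tends to zero, so the hypothesis gives $e(p)\to0$ as $p\to0$.

The variables $U_i=\mu\{y:\|X-y\|\le\|X-X_i\|\}$ are i.i.d. uniform and independent of $X$. Given $X$ and the order statistic $U_{(k+1)}=p$, the $k$ nearest neighbors, in random order, are i.i.d. from $\mu(\cdot\mid B_p(X))$. Their average label $\eta_n(X)$ therefore satisfies
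$$\mathrm E|\eta_n(X)-\eta(X)|\le k_n^{-1/2}+\mathrm E\,e(U_{(k_n+1)})\to0 .$$
The plug-in inequality $R_n-R^*\le2\,\mathrm E|\eta_n(X)-\eta(X)|$ completes this part.

**Part 2.** For $\varepsilon<\theta/2$, the hypothesis forces $p\le2\varepsilon$. We may also assume that $E$ has null boundary. Indeed, such sets approximate every Borel set in measure, so we can apply the hypothesis with $\varepsilon/2$ and alter $E$ on a set of mass $\varepsilon p/2$.

Choose such triples $(\varepsilon_l,p_l,E_l)$ inductively, and put $\psi_l=\sum_{i\le l}1_{E_i}\bmod2$. Take $\varepsilon_l\le\varepsilon_{l-1}p_{l-1}/2$ so small that $\psi_{l-1}$ is constant on $B_{2\varepsilon_l}(x)$ for all $x$ outside a set of mass $1/l$. Then $\mu(\bigcup_{i>l}E_i)\le\varepsilon_lp_l$, and $\psi=\lim_l\psi_l$ exists almost everywhere.

On a set of $x$ of mass at least $\theta-o(1)$, three things hold: $x\notin\bigcup_{i\ge l}E_i$, the function $\psi_{l-1}$ is constant on $B_{p_l}(x)$, and $\mu(E_l\mid B_{p_l}(x))\ge1-\varepsilon_l$. For these $x$,
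$$\mu\{y\in B_{p_l}(x):\psi(y)=\psi(x)\}\le2\varepsilon_lp_l .$$

Let $n$ be the first index with $k_n/n\le\sqrt{\varepsilon_l}\,p_l$. Since $k_n$ is nondecreasing, $k_n/n\ge\sqrt{\varepsilon_l}\,p_l/2$. By Markov's inequality for $U_{(k_n)}$, all $k_n$ neighbors lie in $B_{p_l}(x)$, except with probability $\sqrt{\varepsilon_l}$. The expected number of sample points in this ball with label $\psi(x)$ is at most $4\sqrt{\varepsilon_l}\,k_n$. Thus the vote is wrong with probability at least $1-9\sqrt{\varepsilon_l}$. Letting $l\to\infty$ proves the claim. ∎

### A.2 One-Dimensional Estimates

We drop the index $j$; all constants are uniform in it. For $(a,a')\sim\pi_\delta$, write
$$W=|a-a'|^q/\delta^q,\qquad\Lambda(a)=-\log z_\delta(a)\ge0,\qquad\iota(a,a')=\Lambda(a)-W .$$
Thus $e^\iota$ is the density of $\pi_\delta$ with respect to $\rho\otimes\rho$.

We start with a classical covering argument (Devroye and Wagner, 1980). If $I$ is an interval of length $\delta$, then $V(a,\delta)\ge\rho(I)$ on $I$, so
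$$\int_I\frac{\rho(da)}{V(a,\delta)}\le1.\tag{2}$$
Summing over consecutive intervals gives the first bound below, and the second is immediate:
$$\sup_{a'}\int\frac{e^{-|a-a'|/(4\delta)}}{V(a,\delta)}\,\rho(da)\le C,\qquad z_\delta(a)\ge e^{-1}V(a,\delta).\tag{3}$$
Cover $[-e^{M/2},e^{M/2}]$ by intervals of length $\delta$, apply (2) to each, and use Assumption 1 outside. This yields
$$\rho\{a:V(a,\delta)\le e^{-M}\delta\}\le Ce^{-M/2}\qquad(\delta\le1,\ M\ge0).\tag{4}$$

**Lemma 9.** Under Assumption 1, there is $\beta>1$ such that:

1. for all $\delta$, we have $g_\delta\le C$, $\mathrm Ee^{W/2}\le C$ and $h(\delta)\le C\min\{1,\delta^{-q}\}$;
2. for $\delta\ge1$, we have $\mathrm E(W^2+W^3+\Lambda^2)\le C\delta^{-q\beta}$;
3. if Assumption 2 also holds, then $\mathrm E(\Lambda+\alpha\log\delta)^2\le C$ for $\delta\le1$.

*Proof.* The first two bounds in part 1 follow from (3). Since $g_\delta\le C$ and $e^\iota\ge1-W$,
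$$h(\delta)\le C\int|g_\delta-1|\,d\rho\le2C\iint(1-e^\iota)_+\,d\rho\,d\rho\le C'\min\{1,\delta^{-q}\}.$$

For part 2, we may assume $\beta'=q'/q<2$. Given $a$, tilting by $e^{-W}$ makes $W$ stochastically smaller. Jensen's inequality gives $\Lambda(a)\le\int W\rho(da')$. Hence both $\mathrm EW^{\beta'}$ and $\mathrm E\Lambda^{\beta'}$ are at most $C\delta^{-q\beta'}$.

All moments of $W$ are bounded by part 1. All moments of $\Lambda$ are bounded by (4), since $z_\delta\ge z_1\ge V(\cdot,1)/e$. Fix $\beta\in(1,\beta')$. For $Z\in\{W,\Lambda\}$ and $i\in\{2,3\}$, Hölder's inequality applied to $Z^\beta Z^{i-\beta}$ gives $\mathrm EZ^i\le C(\mathrm EZ^{\beta'})^{\beta/\beta'}$.

For part 3, by (3) the ratio $z_\delta(a)/V(a,\delta)$ is at least $1/e$ and has bounded mean. Its logarithm therefore has bounded second moment, and Assumption 2 applies. ∎

**Lemma 10.** Suppose Assumptions 1 and 2 hold, and fix $\Delta\ge1$. There is $\gamma>0$ such that the following holds for all $\delta\le\Delta$ and for either coordinate of $\pi_\delta$. Draw that coordinate from its marginal, and then draw two conditionally independent copies $\iota,\iota'$ of $\iota$. Then $\mathrm P(|\iota-\iota'|\ge\gamma)\ge\gamma$.

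*Proof.* Put $r_2=\delta/\Delta$ and $r_1=\varepsilon r_2$, where $\varepsilon\le1/5$. Let $A$ be the set of $a$ such that
$$z_\delta(a)\le M\delta^\alpha,\qquad M^{-1}r^\alpha\le V(a,r)\le Mr^\alpha\quad\text{for }r\in\{r_1,5r_1,r_2\}.$$
By Assumption 2 and Lemma 9, some $M\ge1$ independent of $\varepsilon$ and $\delta$ gives $\rho(A^c)\le1/10$. Fix $\varepsilon$ so that $M(5\varepsilon)^\alpha\le1/(4M)$.

By Fubini's theorem and (2), the ratio $\rho([a-r_2,a+r_2]\setminus A)/V(a,r_2)$ has mean at most $1/5$. It is therefore at most $1/2$ on a subset of $A$ of mass at least $1/2$. Consequently, the set
$$\{(a,a'')\in A^2:5r_1<|a-a''|\le r_2\}$$
has $\rho^{\otimes2}$-measure at least $r_2^\alpha/(8M)$. By symmetry, at least half of this measure satisfies $\Lambda(a)\ge\Lambda(a'')$. Keep that part and adjoin any $a'$ with $|a-a'|\le r_1$. The resulting triples have $\rho^{\otimes3}$-measure at least $c\delta^{2\alpha}$, and they satisfy
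$$\iota(a,a')-\iota(a,a'')\ge(\varepsilon/\Delta)^q,\qquad\iota(a,a')-\iota(a'',a')\ge(\varepsilon/\Delta)^q .$$

The two experiments in the statement have $\rho^{\otimes3}$-densities
$$e^{\iota(a,a')+\iota(a,a'')}\qquad\text{and}\qquad e^{\iota(a,a')+\iota(a'',a')}/g_\delta(a').$$
On our triples all distances are at most $2\delta$, and $a,a''\in A$. Since $g_\delta\le C$, both densities are at least $c\delta^{-2\alpha}$ there. ∎

**Lemma 11.** Suppose $\rho$ has a finite moment of order $q'>q$, and $h(\delta)=0$ for almost every $\delta$. Then $\rho$ is a point mass or is uniform on two points.

*Proof.* Let $\pi_\delta^*$ be $\pi_\delta$ with its coordinates exchanged. If $h(\delta)=0$, both marginals equal $\rho$, so
$$\mathrm{KL}(\pi_\delta\|\pi_\delta^*)=\mathrm E[\Lambda(a)-\Lambda(a')]=0 .$$
Thus the continuous function $z_\delta$ is constant on the support of $\rho$. By continuity in $\delta$ and uniqueness of Laplace transforms, the law of $|a-\xi|$ is the same for every $a$ in the support. The strictly convex function $a\mapsto\mathrm E|a-\xi|^{q'}$ takes each value at most twice, so the support has at most two points. Their masses $\mathrm P(|a-\xi|=0)$ are equal. ∎

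### A.3 Proof of Theorem 4

Write $N=N(b)$, which tends to infinity as $b\to0$, and $m=m(b)$. The density of $\Pi_b$ with respect to $\mu\otimes\mu$ is $e^\iota$, where now
$$\iota(x,y)=\sum_j\iota_j(x_j,y_j)=-\frac{\|x-y\|^q}{b^q}-\log\int e^{-\|x-y'\|^q/b^q}\mu(dy').$$
Under $\Pi_b$ we have $\mathrm E\iota=m$. The summands are independent, and they remain so given $X$ or given $X'$. Lemma 9 and (1) give $\operatorname{Var}\iota\le CN$ and $\sum_j\mathrm EW_j^3\le CN$.

The conditional probabilities in Lemma 10 are independent across coordinates. By Hoeffding's inequality, each of the bounds
$$\sum_j\mathrm P(|\iota_j-\iota_j'|\ge\gamma\mid X)\ge\frac{\gamma N}2,\qquad\sum_j\mathrm P(|\iota_j-\iota_j'|\ge\gamma\mid X')\ge\frac{\gamma N}2\tag{5}$$
fails with probability at most $e^{-cN}$. In each sum, the copies are conditionally independent given the indicated variable.

**Step 1: locating the ball.** Let $m_x$ and $v_x$ be the conditional mean and variance of $\iota$ given $X=x$. Let $r_x$ be the sum of the conditional absolute third central moments. By Markov's inequality and (5), for small $b$ there is a set $G$ with $\mu(G)\ge1-\varepsilon/2$ on which
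$$|m_x-m|\le C\sqrt N,\qquad cN\le v_x\le CN,\qquad r_x\le CN .$$
Let $x\in G$. By Berry–Esseen, $\iota$ falls in any given subinterval of $[m-\sqrt N,m+\sqrt N]$ of length $L$ with conditional probability at least $(cL-C)/\sqrt N$. Fix a constant $L$ that makes this at least $1/\sqrt N$, and put $\ell=m-\tfrac12\log N-L$. For large $N$,
$$\mu\{y:\iota(x,y)\ge\ell\}\ge e^{-\ell-L}\,\Pi_b(\ell\le\iota\le\ell+L\mid X=x)\ge e^{-m}=p .$$
The set on the left is a closed ball about $x$, so it contains $B_p(x)$. Therefore, on $\{x\in G\}$,
$$dP_p\le p^{-1}1_{\{\iota\ge\ell\}}\,d(\mu\otimes\mu)=e^L\sqrt N\,e^{-(\iota-\ell)}1_{\{\iota\ge\ell\}}\,d\Pi_b .\tag{6}$$

**Step 2: integrating out the query.** Suppose the second bound in (5) holds at $X'=y$. Apply Kolmogorov–Rogozin to consecutive intervals of length $\gamma/2$ above $\ell$, and sum the resulting geometric series. This gives
$$\mathrm E\big[e^{-(\iota-\ell)}1_{\{\iota\ge\ell\}}\mid X'=y\big]\le C/\sqrt N .$$
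For all other $y$ this expectation is at most one. Integrating (6), we obtain
$$\nu_p(E)\le\varepsilon/2+e^L\sqrt N\,e^{-cN}+Ce^L\,\tilde\nu_b(E).$$
The middle term is at most $\varepsilon/2$ for small $b$. ∎

### A.4 Proof of Theorem 5

**Large blocks make $H$ large.** We claim that there are $\Delta>2$ and $c>0$ with
$$\int_{2/\Delta}^{\Delta/2}h_j(\delta)\,\frac{d\delta}\delta\ge c\qquad\text{for all }j.\tag{7}$$
Otherwise, choose $j_n$ with $\int_{1/n}^nh_{j_n}(\delta)\,d\delta/\delta\to0$. Along a subsequence, $\rho_{j_n}$ converges weakly to a law $\rho$ with finite $q'$-th moment.

This limit has no atoms. Indeed, by Assumption 2, the $\rho_j$-mass $w$ of an interval of length $r\le1$ satisfies $w(\log w-\alpha\log r)_+^2\le C$. Hence $w\to0$ uniformly as $r\to0$.

For each $\delta$, the functions $z_{j_n,\delta}$ converge locally uniformly to the positive function $z_\delta$. Hence $\pi_{j_n,\delta}\to\pi_\delta$ weakly. Joint lower semicontinuity of the $\chi^2$-divergence and Fatou's lemma show that $h=0$ almost everywhere for $\rho$. This contradicts Lemma 11 and proves (7).

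Fix this $\Delta$ from now on. Summing (7) over $J_s$ shows that there is a bandwidth with
$$b_s\in[2^{-s}/\Delta,\ \Delta2^{-s-1}],\qquad H(b_s)\ge c\,d_s .\tag{8}$$
In particular, $\sup_bH(b)\ge cD$. Also, if $D<\infty$, the indices with $b/\sigma_j>\Delta$ contribute at most $CD$ to (1). In that case (1) holds with a single $T$ for all small $b$.

**Bounded $H$.** The density $\prod_jg_{j,b/\sigma_j}$ of $\tilde\nu_b$ has squared $L^2(\mu)$-norm $\prod_j(1+h_j(b/\sigma_j))\le e^{H(b)}$. Hence
$$\tilde\nu_b(E)\le\big(e^{H(b)}\mu(E)\big)^{1/2}.$$
The terms of $m(b)=\sum_j\mathrm E\iota_j$ are nonnegative, continuous in $b$, and at most $C(\sigma_j/b)^q$. The first term tends to infinity as $b\to0$, by Lemma 9. Thus $m$ is continuous, and for each $b_0$ every sufficiently small $p$ equals $e^{-m(b)}$ for some $b<b_0$. Since $D<\infty$, Theorem 4 applies to these bandwidths. It verifies the first condition of Proposition 2.

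**Unbounded $H$.** We first find bandwidths $b\to0$ that satisfy (1) with a single $T$ and have $H(b)\to\infty$. If $D<\infty$ this is immediate, because $H(b)\le Cb^{-q}\sum_j\sigma_j^q$.

If $D=\infty$, start with a large block $J_{s_0}$ and choose $s\ge s_0$ maximizing $d_s2^{-qs}$. The maximum exists because these numbers are summable. Then $d_s\ge d_{s_0}$, and $d_{s+i}\le2^{qi}d_s$ for $i\ge0$. At the bandwidth $b_s$ of (8), all blocks up to $J_s$ are counted in $N(b_s)$. The later blocks contribute at most
$$\sum_{i\ge1}2^{qi}d_s\,(\Delta2^{-i})^{q\beta}\le Cd_s\le CN(b_s)$$
to (1). Letting $d_{s_0}\to\infty$ gives the required bandwidths.

Since $g_{j,\delta}\le C$, we have $\int\sqrt{g_{j,\delta}}\,d\rho_j\le1-c\,h_j(\delta)$. The set $E_b=\{d\tilde\nu_b/d\mu>1\}$ therefore satisfies
$$\mu(E_b)+\tilde\nu_b(E_b^c)\le\int\sqrt{d\tilde\nu_b/d\mu}\;d\mu\le e^{-cH(b)}\to0 .$$
Theorem 4, applied for each $\varepsilon$, gives $\nu_p(E_b^c)\to0$ with $p=e^{-m(b)}$. By Markov's inequality, the second condition of Proposition 2 holds with $\theta=1$. ∎

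## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 6

We first bound $h$ by the Fisher information of a Laplace smoothing of the score law.

**Lemma 12.** Let $\rho$ be a law on $\mathbb R$, and let $u$ be its convolution with the Laplace density of scale $16\delta$. Then $h(\delta)\le C\delta^2\int(u')^2/u$, where $C$ depends only on $q$.

*Proof.* By scaling, take $\delta=1$. Put $\lambda=1/16$, so that $u=\frac\lambda2e^{-\lambda|\cdot|}*\rho$. Then $|u'|\le\lambda u$, and $\rho=u-\lambda^{-2}u''$ as distributions. Hence $z_1=\Gamma*u$, where $\Gamma=K-\lambda^{-2}K''$. This is a signed measure of total mass $k_0=\int K$, and $\int e^{|x|/2}\,|\Gamma|(dx)<\infty$.

Define
$$\Phi(a')=\frac1{u(a')}\int e^{-2\lambda|x-a'|}\,\frac{u'(x)^2}{u(x)}\,dx .$$
Since $u(a')\ge e^{-\lambda|x-a'|}u(x)$, Fubini's theorem gives $\int\Phi\,d\rho\le(2/\lambda)\int(u')^2/u$. Cauchy–Schwarz on the segment from $a'$ to $y$ gives
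$$(u(y)-u(a'))^2\le|y-a'|\,e^{3\lambda|y-a'|}\,u(a')^2\,\Phi(a').$$
Taking square roots and integrating against $|\Gamma|$, we get
$$\Big|\frac{z_1(a)}{k_0u(a')}-1\Big|\le Ce^{2\lambda|a-a'|}\sqrt{\Phi(a')} .$$
Use this at $a$ and at $a=a'$ to obtain
$$\min\{1,(\Lambda(a)-\Lambda(a'))^2\}\le Ce^{|a-a'|/4}\,\Phi(a').\tag{9}$$

As $g_1\le C$, the quantity $h(1)$ is at most a constant times the squared Hellinger distance between the two marginals of $\pi_1$. That distance is at most the one between $\pi_1$ and $\pi_1^*$. For $A,B>0$ we have $(\sqrt A-\sqrt B)^2\le(A+B)\min\{1,\log^2(A/B)\}$. Hence $h(1)$ is at most a constant times the $\pi_1$-integral of the left side of (9). By (3), this is at most $C\int\Phi\,d\rho$. ∎

**Assumption 2 holds with $\alpha=1$.** The lower tail of $\log(V(\xi,r)/r)$ is controlled by (4). The set $\{a:V(a,r)>e^Mr\}$ has Lebesgue measure at most $2e^{-M}$. Its $\rho$-measure is therefore at most $2e^{-M/2}+\mathrm P(f(\xi)>e^{M/2})$. Integrating these tails proves the claim in case 1. It also proves it in case 2, where the densities are uniformly bounded.

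**Summability over scales.** Put
$$\omega_i=\sup_j\ \sup_{2^{-i-1}\le\delta\le2^{-i}}h_j(\delta).$$
Then $H(b)\le CD\sum_{i\in\mathbb Z}\omega_i$. By Theorem 5, it remains to show that this series converges. Lemma 9 handles $i<0$.

In case 2, we have $\delta^2\int(u')^2/u\le\delta\int|u'|\le C\delta$, and Lemma 12 finishes the proof.

In case 1, let $f_r(x)=\rho([x,x+r])/r$ and, with $0/0=0$, let
$$A(r)=\int\frac{(f_r(x)-f_r(x-r))^2}{f_r(x)+f_r(x-r)}\,dx\le2 .$$
Note that $f_{2r}(x-r)$ is the average of $f_r(x)$ and $f_r(x-r)$. The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ then gives
$$A(r)\le4\Big(\int f_r\log f_r-\int f_{2r}\log f_{2r}\Big).$$
By Jensen's inequality, $\int f_r\log f_r\le\int f\log f<\infty$. For $r\le2$ these integrals are also bounded below, because the densities $f_r$ have bounded first moments. Telescoping along $r,r/2,r/4,\dots$ yields $\int_0^1A(r)\,dr/r<\infty$.

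Write $w=16\delta$. Expressing the Laplace kernel as an integral of indicators gives
$$u'(x)=\int_0^\infty\big(f_r(x)-f_r(x-r)\big)\frac{re^{-r/w}}{2w^3}\,dr,\qquad\frac{u(x)}w=\int_0^\infty\big(f_r(x)+f_r(x-r)\big)\frac{re^{-r/w}}{2w^3}\,dr .$$
By Cauchy–Schwarz and Lemma 12,
$$h(\delta)\le C\int_0^\infty(r/w)^2e^{-r/w}A(r)\,\frac{dr}r .$$
Take the supremum of $(r/w)^2e^{-r/w}$ over each dyadic range of $\delta\le1$. The sum of these suprema is at most $Ce^{-r/32}$. Therefore
$$\sum_{i\ge0}\omega_i\le C\int_0^\infty e^{-r/32}A(r)\,\frac{dr}r<\infty .\qquad∎$$

### B.2 Proof of Theorem 7

Let $\alpha=\log2/\log3$. Every interval of length $r$ has mass at most $Cr^\alpha$, and $V(a,r)\asymp r^\alpha$ on the Cantor set for $r\le1$. Thus both assumptions hold, and $z_\delta\asymp\delta^\alpha$ on the Cantor set for $\delta\le1$. We show that $h(\delta)\ge c$ for all small $\delta$. Then $H(b)\to\infty$ as $b\to0$, and Theorem 5 applies.

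Fix a large $R\ge5$, and consider the construction intervals whose common length lies in $[R\delta,3R\delta)$. Let $a_0$ be the left endpoint of one of them. There is no mass in $(a_0-R\delta,a_0)$. The function $g_\delta$ is Lipschitz, and
$$\delta g_\delta'(a')=\int-K'\Big(\frac{a-a'}\delta\Big)\frac{\rho(da)}{z_\delta(a)} .$$
Here $-K'(u)$ has the sign of $u$, and $|K'(u)|\le Ce^{-|u|/2}$.

Let $a'\in[a_0,a_0+\delta/R]$. The points $a<a'$ contribute at least $-Ce^{-R/2}-CR^{-\alpha}$. The interval $[a_0+\delta,a_0+5\delta]$ contains a construction interval of length at least $\delta/2$. Hence the points $a>a'$ contribute at least a positive constant independent of $R$. For $R$ large enough, $\delta g_\delta'\ge c$ on $[a_0,a_0+\delta/R]$.

Take the construction interval that starts at $a_0$ and has length in $(\delta/(3R),\delta/R]$. Its two children are at least $\delta/(9R)$ apart, so $|g_\delta-1|\ge c/(18R)$ throughout one of them. That child carries at least a fraction $(27R^2)^{-\alpha}$ of the mass of the original interval. Summing over the original intervals gives the lower bound on $h$. ∎

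### B.3 Proof of Theorem 8

If $\rho$ is uniform on two points, coordinate flips are measure-preserving isometries that act transitively. The radius of $B_p(x)$ is then independent of $x$, so $\nu_p=\mu$. Proposition 2 proves part 1.

For parts 2 and 3, let
$$S_N(x)=\sum_{j\le N}\log\frac1{\rho(x_j)} .$$
The increments lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. The cylinder of points that agree with $x$ on the first $N$ coordinates has mass $e^{-S_N(x)}$.

**Sufficiency.** Call $j\in J_s$ *$L$-good* if $d_{s'}\le L(3/2)^{|s-s'|}$ for all $s'$, and *$L$-bad* otherwise. Let $j_p(x)$ be the largest $N$ with $S_N(x)\le\log(1/p)$. It tends to infinity uniformly as $p\to0$.

Suppose $j=j_p(x)\in J_s$ is $L$-good. The cylinder of depth $j$ has mass at least $p$. Hence the radius $r$ of $B_p(x)$ satisfies
$$r^q\le C\sum_{i>j}\sigma_i^q\le CL\,2^{-qs}.$$
A disagreement in coordinate $i$ forces a distance of at least $c\sigma_i$. So all points of $B_p(x)$ agree with $x$ on the blocks $J_{s'}$ with $s'\le s-C\log(2L)$. By goodness, they agree with $x$ on the first $j-L'$ coordinates, where $L'$ does not depend on $x$ or $p$. That cylinder has mass at most $pe^{C_0(L'+1)}$.

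For fixed $y$, all such $x$ with $y\in B_p(x)$ therefore lie in the largest cylinder about $y$ of mass at most $pe^{C_0(L'+1)}$. Fubini's theorem gives
$$\nu_p(E)\le e^{C_0(L'+1)}\mu(E)+\mathrm P\big(j_p(X)\text{ is }L\text{-bad}\big).\tag{10}$$
If $D<\infty$, the last term vanishes for $L=D$, and Proposition 2 applies.

Now suppose that the masses are unequal and $\kappa=0$. Let $N=\log(1/p)/\mathrm ES_1$. For fixed $A\ge1$ and small $p$, the Chebyshev and Kolmogorov–Rogozin inequalities give
$$\mathrm P(|j_p-N|>A\sqrt N)\le\frac C{A^2},\qquad\mathrm P(j_p=j)\le\mathrm P\big(|S_j-\log(1/p)|\le C_0\big)\le\frac C{\sqrt j}.$$

We count the bad indices near $N$. If $j\in J_s$ is bad, take a nearest $s'$ that violates goodness. Then $d_{s'}>L$. The blocks from $s$ up to but excluding $s'$ have total size at most $2L(3/2)^{|s-s'|}<2d_{s'}$. Thus $j$ is within distance $2d_{s'}$ of $J_{s'}$.

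Since $\kappa=0$, all but finitely many nonempty blocks satisfy $d_{s'}\le\sqrt{\min J_{s'}}$. For large $N$, the number of bad indices within $A\sqrt N$ of $N$ is therefore at most
$$5\,\big|\mathcal C_L\cap[N-(A+10)\sqrt N,\ N+(A+10)\sqrt N]\big| .$$
Let $p\to0$, then $L\to\infty$, and then $A\to\infty$. The last term of (10) tends to zero, so Proposition 2 applies.

**Necessity.** Call a nonempty block $J_s$ *dominant* if $d_{s'}\le3^{q|s-s'|}d_s$ for all $s'$. Given a nonempty block $J_{s_0}$, choose $s$ maximizing $d_s3^{-q|s-s_0|}$. The maximum exists because $d_s=O(2^{qs})$.

This block is dominant and has $d_s\ge d_{s_0}$. Moreover, $d_{s'}\le3^{-q|s-s'|}d_s$ for $s'$ between $s_0$ and $s$. Consequently,
$$\text{every }j\in\mathcal C_L\text{ lies within distance }d_s\text{ of a dominant block }J_s\text{ with }d_s>L.\tag{11}$$
Write $S^s=S_{\min J_s-1}$.

**Lemma 13.** Suppose $\rho$ is not uniform on two points. There are $c_1,C_1>0$ such that every dominant block of sufficiently large size $d=d_s$ has sets $G_s,E_s$ with the following properties. Both $\mu(G_s^c)$ and $\mu(E_s)$ are at most $e^{-c_1d}$. For each $x\in G_s$, there is an interval of values $\ell>0$, of length at least $c_1d$, on which
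$$|\ell-S^s(x)|\le C_1d,\qquad\mu\big(E_s\cap\{|\ell-S^s|\le C_1d\}\ \big|\ B_{e^{-\ell}}(x)\big)\ge1-e^{-c_1d}.$$

*Proof.* Use the parameter $\tau=\delta^{-q}$. By Lemma 11, there is a letter $a_*$ for which $\rho(a_*)(g_\delta(a_*)-1)$ is not identically zero in $\tau$. This function is a ratio of finite real exponential sums, so it has finitely many zeros. Choose $\tau_0,\gamma>0$ such that it has constant sign and absolute value at least $3\gamma$ on $[2^{-q}\tau_0,2\tau_0]$.

Let $t_0=\tau_02^{qs}$, let $t\in[t_0,2t_0]$, and put $\tau_j=t\sigma_j^q$. Denote by $Q_t$ the conditional law of $X'$ given $X=x$ under $\Pi_b$, where $b^{-q}=t$. Let $I(t)$ and $v(t)$ be the mean and variance of $\iota$ under $Q_t$. Differentiation gives $tI'(t)=v(t)$, and the same identity holds in each coordinate. Dominance gives
$$\sum_j\min\{\tau_j^2,\tau_j^{-2}\}\le C\sum_{s'}d_{s'}4^{-q|s-s'|}\le Cd.\tag{12}$$

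Uniformly in $x$, we have $Q_t(y_j\ne x_j)\le Ce^{-c\tau_j}$ and $\operatorname{Var}\iota_j\le C\tau_j^2e^{-c\tau_j}$. The variance is at least $c$ for $j\in J_s$. As $\tau_j$ runs from $0$ to $\infty$, the mean of $\iota_j$ increases from $0$ to $\log(1/\rho(x_j))$. Integrating the derivative identity shows that it is within $C\tau_j^2$ of the first value and within $C\tau_j^{-2}$ of the second. Hence (12) yields
$$v(t)\asymp d,\qquad|I(t)-S^s(x)|\le Cd,\qquad I(2t_0)-I(t_0)\ge cd .$$

The set $F_t=\{y:\iota(x,y)\ge I(t)-2\sqrt{v(t)}\}$ is a ball about $x$. By Chebyshev's inequality,
$$\tfrac34e^{-I(t)-2\sqrt{v(t)}}\le\mu(F_t)\le e^{-I(t)+2\sqrt{v(t)}},\qquad\mu(\cdot\mid F_t)\le\tfrac43e^{4\sqrt{v(t)}}\,Q_t.\tag{13}$$
The radius of $F_t$ is continuous in $t$, and spheres are null. Thus $\ell(t)=-\log\mu(F_t)$ is continuous and equals $I(t)+O(\sqrt d)$. For large $d$, it covers an interval of length $cd$ within distance $Cd$ of $S^s(x)$. Moreover, $F_t=B_{e^{-\ell(t)}}(x)$ up to a null set.

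Let $E_s$ be the set of $y$ for which the frequency of $a_*$ on $J_s$ differs from $\rho(a_*)$ by at least $\gamma$. Let $G_s$ be the set of $x$ for which the $Q_t$-mean of this frequency differs from $\rho(a_*)$ by at least $2\gamma$ for all $t\in[t_0,2t_0]$. This mean is uniformly Lipschitz in $\log t$. Hoeffding's inequality on a grid of constant size gives $\mu(G_s^c)\le Ce^{-cd}$. Hoeffding's inequality also gives $\mu(E_s)\le2e^{-cd}$, and $Q_t(E_s^c)\le2e^{-cd}$ for $x\in G_s$.

Under $Q_t$, the disagreements with $x$ before $J_s$ are independent events. By (12), their expected number is at most $Cd$. A Chernoff bound then gives $|S^s(y)-S^s(x)|\le C'd$, except with probability $e^{-d}$. Finally, (13) transfers both bounds to $\mu(\cdot\mid F_t)$ at the cost of a factor $e^{O(\sqrt d)}$. ∎

Assume now that the masses are equal and $D=\infty$, or that they are unequal and $\kappa>0$. In the rest of the proof, constants may depend on $\kappa$ but not on $L$.

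We claim that for each $L$ there is an index interval $(N_0,N_0+w]$ with $\operatorname{Var}S_{N_0}\le Cw^2$ that contains dominant blocks of sizes greater than $L$ and of total size at least $cw$.

- If the masses are equal, the variance is zero. By (11), a single large dominant block suffices.
- If infinitely many dominant blocks have $d_s\ge\sqrt{\min J_s}$, a single such block again suffices.
- Otherwise, choose a large $N$ with $|\mathcal C_L\cap[N,N+\sqrt N]|\ge\kappa\sqrt N/2$. The blocks supplied by (11) lie in $[N-5\sqrt N,N+5\sqrt N]$ and have total size at least $\kappa\sqrt N/6$.

Select from these blocks greedily, in decreasing order of size, subject to
$$\operatorname{dist}(J_s,J_{s'})>(C_1/c_0)(d_s+d_{s'}).$$
Each selected block $J_s$ excludes blocks of total size at most $Cd_s$. The selected family $\mathcal S$ therefore has total size at least $cw$.

For every $x$, the intervals $[S^s(x)-C_1d_s,\,S^s(x)+C_1d_s]$, $s\in\mathcal S$, are disjoint. By Chebyshev's inequality, with probability at least $1/2$ they all lie in one deterministic interval $\mathcal I$ of length $Cw$. Define
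$$E^\ell=\bigcup_{s\in\mathcal S}\big(E_s\cap\{|\ell-S^s|\le C_1d_s\}\big).$$
For large $L$, Fubini's theorem and Lemma 13 give
$$\int_0^\infty\mu(E^\ell)\,d\ell\le Cw\,e^{-c_1L},\qquad\int_{\mathcal I\cap(0,\infty)}\mu\big\{x:\mu(E^\ell\mid B_{e^{-\ell}}(x))\ge1-e^{-c_1L}\big\}\,d\ell\ge cw .$$
The second integrand is therefore at least some constant $\theta>0$ on a set of length at least $c'w$. At some $\ell$ in this set, $\mu(E^\ell)\le C'e^{-c_1L}$. Since $\theta$ does not depend on $L$, Proposition 2 shows that $\mu$ fails at level $\theta$. ∎

## References

- F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 10, 2006.
- K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NeurIPS*, 2014.
- B. Collins, S. Kumari and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. *ESAIM: Probability and Statistics*, 24, 2020.
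- A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *Annals of Statistics*, 38, 2010.
- A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, 48, 2002.
- L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8, 1980.
- L. Györfi, V. G. Pestov, H. Walk and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
- S. Hörmann and D. Strenger. Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732, 2024.
- S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.
- S. Kumari and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II. arXiv:2305.17282, 2024.
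- M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Problems and Imaging*, 3, 2009.
- P. Lévy. Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Mathematica*, 3, 1931.
- V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.
- V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.
- Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56, 2010.
- D. Preiss. Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, 22, 1981.
- D. Preiss, E. Riss and J. Tišer. A set of positive Gaussian measure with uniformly zero density everywhere. *Journal of the European Mathematical Society*, 23, 2021.
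- D. Preiss and J. Tišer. Differentiation of measures on Hilbert spaces. In *Measure Theory Oberwolfach 1981*, Lecture Notes in Mathematics 945, 1982.
- M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.
- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.
- J. Tišer. Differentiation theorem for Gaussian measures on Hilbert space. *Transactions of the American Mathematical Society*, 308, 1988.
- R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Transactions on Information Theory*, 47, 2001.
- The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, 2026.
- The Lebesgue differentiation theorem under renorming in infinite dimensions. arXiv:2612.20851, 2026.
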